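\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.95in]{geometry}
\usepackage{booktabs}
\usepackage{framed}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ProS}{\mathsf{ProS}}
\newcommand{\Alg}{\mathsf{Alg}}

\title{The Price of Deterministic Incentive Compatibility\\ in School Choice with Feature-based Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic matching algorithms for $n$ students and $m$ colleges when students are unsure how to weigh the features of a college. Zhang and Yokoo proposed an algorithm, HERF, under which no misreport is certain to help (IC-C). For $m\le n$ it approximates the highest probability of stability within $n^{-n}$, while their impossibility bound is about $0.85^n$. We show that it is the impossibility bound that is loose, even with two features. If each student has at most $d$ possible preference orders, where $d\ge2$ is fixed, and $m\ge n$, then the best IC-C ratio is $\Theta(d^{-n})$ and HERF attains it. If the number of orders is unrestricted and $m\le n$, the best ratio is $m^{-(1-o(1))n}$ as $m\to\infty$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm improves the base $d$ either, even if it ignores incentives. HERF can be beaten, however, when colleges far outnumber students. For $m\ge2n$ we give an IC-C algorithm with ratio $(2nm)^{-n/2}$, whereas the ratio of HERF is at most $2(4/m)^{n-1}$.
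\end{abstract}

\section{Introduction}
When students know their preferences, a school choice system can have both stability and truthful reporting: student-proposing deferred acceptance (DA) provides them together~\citep{gs,df,roth}. When students learn their preferences only after the match, stability becomes a random event, and the two goals can conflict.

\citet{zy} formalized this conflict in a feature-based model. A student scores each college on several features, and her eventual preference is a randomly weighted sum of the scores. The designer wants a high probability of stability ($\ProS$). Of their three notions of incentive compatibility, only the weakest, IC-C, allows a positive approximation ratio. It forbids misreports that help with probability one. They showed that no IC-C algorithm has a ratio above $((\sqrt5-1)/2)^{n/3}\approx0.85^n$, and that a version of DA called Higher Expected Ranking First (HERF) guarantees $n^{-n}$ when $m\le n$.\footnote{Their Theorem~5 is stated without a condition on $m$, but its proof bounds a number of colleges by $n$. Proposition~\ref{prop:many} shows that some condition is necessary.} This leaves open whether a better algorithm could guarantee $c^n$ for a constant $c>0$.

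We show that no deterministic IC-C algorithm can. The sharpest form of the answer uses the number $d$ of preference orders that a student may turn out to have. HERF guarantees $d^{-n}$. For fixed $d\ge2$ and $m\ge n$, we prove that no deterministic IC-C algorithm improves on this by more than a factor depending only on $d$. For $d=2$ the factor is at most $128$. These bounds need only two features and hold regardless of running time. They come from markets that have a certainly stable matching, but in which one additional student forces almost everyone into a college where she is content with probability just $1/d$. The same markets show that a ratio of $d^{-(1-\epsilon)n}$ is NP-hard to achieve. We then show that HERF can be improved when both $m$ and $d$ are much larger than $n$, by forbidding a student to displace others for a college that is very unlikely to be her favorite. Table~\ref{tab:results} collects the bounds.

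Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} fixes the model. Section~\ref{sec:imp} proves the main negative results. Sections~\ref{sec:methods} and~\ref{sec:prop} describe and analyze the new algorithm. Section~\ref{sec:add} gives two further bounds, and Section~\ref{sec:conc} states what remains open.

\begin{table}[t]
\caption{Worst-case approximation of $\ProS$ by deterministic IC-C algorithms. The upper bounds use two features unless stated otherwise. Logarithms are to base $2$.}\label{tab:results}
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Orders per student} & \textbf{Market} & \textbf{Guarantee} & \textbf{Upper bound}\\ \midrule
$2$ & $m\ge n\ge7$ & $2^{-n}$ (HERF) & $128\cdot2^{-n}$ (Thm.~\ref{thm:two})\\[2pt]
$2\le d\le n/(200\log^2n)$ & $m\ge n$ & $d^{-n}$ (HERF) & $2^{122d\log^2d}\cdot d^{-n}$ (Thm.~\ref{thm:main})\\[2pt]
any & $2\le m\le n$ & $m^{-n}$ (HERF) & $(800\log^2m/m)^n$ (Cor.~\ref{cor:all})\\[2pt]
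any ($n-3$ features) & $m=n\ge5$ & $n^{-n}$ (HERF) & $1/(n-4)!$ (Prop.~\ref{prop:features})\\[2pt]
any & $m\ge2n\ge6$ & $(2nm)^{-n/2}$ (Thm.~\ref{thm:therf}) & $(m/3)^{-\lfloor n/3\rfloor/2}$ (Prop.~\ref{prop:many})\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}
The closest work is that of \citet{zy}, whose Theorem~3 is the best earlier upper bound for IC-C algorithms that we know of. Maximizing the probability of stability was studied by \citet{aziz}. Their hardness proof for the compact indifference model already yields a superexponential gap, and so does its adaptation to two features in \citet[Theorem~1]{zy}. Both gaps come from agents with a growing number of possible orders, and neither is matched by an algorithm. Our Theorem~\ref{thm:np} determines the base of the exponential for every fixed number of orders.

\subsection{Relationships to Known Techniques}
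Our proofs borrow the following ideas.
\begin{itemize}
\item \citet[Lemma~3.1]{hmy} limit strategy-proof approximation of the largest stable matching using three agents, one of whom must displace one of the other two. Lemma~\ref{lem:ic} uses this device. What we add is a market in which that one displacement harms almost every student.
\item \citet{akl} showed that a single extra agent can transform a balanced random market. We need such an effect in a designed market, for all realizations of the preferences at once.
\item Our colleges favor students who have moved far down their lists. This is the rule of Robin Hood hashing~\citep{clm}. The expansion of our random lists follows from a union bound in the style of \citet{pinsker}.
\item The counting step in Theorem~\ref{thm:therf} is modeled on the usual proof that a maximal matching has at least half the maximum size.
\end{itemize}

\section{The Model}\label{sec:model}
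We use the model of \citet{zy}. An instance $\mathcal I$ has the following parts.
\begin{itemize}
\item A set $N$ of $n$ students and a set $M$ of $m$ colleges. College $c$ has a capacity $x_c\ge1$ and a strict priority order over $N$.
\item A set $F$ of features, and a utility function $u_s^f:M\to[0,1]$ for each student $s$ and feature $f$.
\item For each student $s$, a distribution $\mu_s$ over nonnegative weight vectors $w_s=(w_s^f)_{f\in F}$ with sum one. Different students' vectors are independent.
\end{itemize}
Given $w_s$, the preference $\succeq_s$ ranks colleges by $\sum_fw_s^fu_s^f(c)$. Every college is better than being unmatched. The pair $(u_s,\mu_s)$ is the \emph{type} of $s$. An instance has \emph{$d$ scenarios} if each student's preference is almost surely one of at most $d$ orders, which we call her scenarios. We write $d=\infty$ when there is no such restriction. All algorithms are deterministic, and $\log$ has base $2$.

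\medskip\noindent\textbf{Probability of Stability.} In a matching $\pi$, a college $c\ne\pi(s)$ is \emph{closed} to $s$ if it is full and all its students have higher priority than $s$. Student $s$ \emph{blocks} $\pi$ if she strictly prefers to $\pi(s)$ some college that is not closed to her. Let $p_s(\pi)$ be the probability that she does not block. By independence, the probability that nobody blocks is
\[ \ProS(\pi)=\prod_{s\in N}p_s(\pi). \]
Its maximum is positive, because every realization has a stable matching.

\begin{definition}
An algorithm $\Alg$ is \emph{$\alpha$-optimal} on a class of instances if $\ProS(\Alg(\mathcal I))\ge\alpha\max_\pi\ProS(\pi)$ for every $\mathcal I$ in the class. Unless stated otherwise, the class has exactly $n$ students and $m$ colleges.
\end{definition}

\noindent\textbf{Incentive Compatibility.} Capacities and priorities are public, and students report their types.

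\begin{definition}
An algorithm is \emph{incentive compatible with certainty (IC-C)} if no student can, by changing her own report, obtain a college that she strictly prefers to her truthful assignment with probability one.
\end{definition}

Our negative results use only misreports within the stated class of instances. Our positive results allow all misreports.

\medskip\noindent\textbf{HERF.} For $c\in B\subseteq M$, call $c$ a \emph{favorite} of $s$ in $B$ if $c\succeq_sc'$ for all $c'\in B$, and let $p_s(c,B)$ be the probability of this event. The \emph{HERF list} $c^1,\dots,c^m$ of $s$ is built greedily: $c^k$ maximizes $p_s(\cdot,M\setminus\{c^1,\dots,c^{k-1}\})$, with ties broken by a fixed rule. We call this maximum the \emph{score} of $c^k$. HERF runs DA on these lists, and it is IC-C \citep[Theorem~6]{zy}. The next bound is their Theorem~5 with the count made in terms of $d$ and $m$.

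\begin{proposition}\label{prop:herf}
On instances with $d$ scenarios, the output of HERF has $\ProS\ge\min\{d,m\}^{-n}$.
\end{proposition}
\begin{proof}
Every score is at least $1/m$. It is also at least $1/d$, as one sees by taking a favorite in the most likely scenario. The colleges that rejected $s$ are closed to her in the output $\pi$. So $p_s(\pi)$ is at least the score of $\pi(s)$ if she is matched, and equals one otherwise.
\end{proof}

\section{Impossibilities and Intractability}\label{sec:imp}
All results in this section use one kind of market, which we describe first.

\begin{definition}
A \emph{$d$-layout} consists of the following.
\begin{itemize}
\item A set $H$ of colleges, called \emph{homes}, and $q$ students, called \emph{residents}. Each resident $z$ has a home $h(z)\in H$. The capacity of a home is its number of residents.
\item A further student $z^*$, the \emph{entrant}, whose home $h(z^*)$ is a one-seat college outside $H$. The residents and the entrant are the \emph{members}. Each college in $H$ has a priority order over the members.
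\item \emph{Spare} colleges $e_1,\dots,e_d$. Each has capacity $n$, so it is never closed to anyone.
\item For each member $z$, pairwise disjoint ordered lists $\Lambda_1(z),\dots,\Lambda_d(z)$ of colleges from $H\setminus\{h(z)\}$. Lists may be empty.
\end{itemize}
Member $z$ has $d$ equally likely scenarios. In scenario $j$ her preference is
\begin{equation}\label{eq:pref}
h(z)\ \succ\ \Lambda_j(z)\ \succ\ e_j\ \succ\ \text{all other colleges}.
\end{equation}
\end{definition}

The order of the colleges below $e_j$ will never matter. Because the lists are disjoint, two features suffice.

\begin{lemma}\label{lem:features}
The preferences~\eqref{eq:pref} can be realized with $|F|=2$, with any probabilities on the scenarios. So can any distribution over two strict orders.
\end{lemma}
\begin{proof}
Let $C_j$ be the sequence $\Lambda_j(z)$ followed by $e_j$. Choose a bijection $\rho:M\to\{1,\dots,m\}$ that increases along each $C_j$. For real $\tau$, put
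\[
v_\tau(c)=\begin{cases}
d^2&\text{if }c=h(z),\\
\tau^2-(\tau-j)^2-\rho(c)/(m+1)&\text{if }c\in C_j,\\
-\rho(c)&\text{otherwise.}
\end{cases}
\]
At $\tau=j$, the colleges of $C_j$ have values in $(j^2-1,j^2)$, in the required order. The home has a larger value, and all other colleges have values below $j^2-1$. Each $v_\tau(c)$ is affine in $\tau$, so $v_j=\frac j{d+1}v_{d+1}+(1-\frac j{d+1})v_0$. Take $v_{d+1}$ and $v_0$ as the two utility functions, rescaled into $[0,1]$ by a common increasing affine map. Scenario $j$ is then given by the weight $w^{f_1}=j/(d+1)$. For the second claim, use one feature per order and the weight vectors $(1,0)$ and $(0,1)$.
\end{proof}

A member is \emph{away} if she is not assigned to her own home. A \emph{placement} selects a scenario $j$ for each member $z$ and assigns her to $h(z)$, to a college in $\Lambda_j(z)$, or to $e_j$. It must respect the capacities in $H$ and satisfy the following condition.
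\begin{quote}
$(\ast)$ Every college on a member's selected list that she prefers to her assignment is filled with members of higher priority.
\end{quote}
The layout is \emph{$r$-cascading} if every placement in which $z^*$ is away has at least $r$ away members. Since $H$ has $q$ seats and there are $q+1$ members, every such placement puts some member in a spare college.

\begin{lemma}\label{lem:pros}
Suppose an instance contains an $r$-cascading $d$-layout, and every non-member certainly prefers $e_1$ to all of $H$. If $\ProS(\pi)>0$ and $z^*$ is away in $\pi$, then the product of $p_z(\pi)$ over all members $z$ is at most $d^{-r}$.
\end{lemma}
\begin{proof}
No non-member is assigned to $H$, as she would certainly block. For each member select a scenario in which she does not block. Spare colleges are never closed, so these scenarios and $\pi$ form a placement. Hence at least $r$ members are away. An away member $z$ with selected scenario $j$ is assigned to $\Lambda_j(z)\cup\{e_j\}$. In every scenario $j'\ne j$ she prefers $e_{j'}$ to this college. Thus $p_z(\pi)=1/d$.
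\end{proof}

Next we show that an IC-C algorithm can be made to displace the entrant.

\begin{lemma}\label{lem:ic}
Let $d\ge2$, and suppose there is an $r$-cascading $d$-layout with $q\le n-3$ and $|H|+d+2\le m$. Then no IC-C algorithm is $\alpha$-optimal with $\alpha>d^{-r}$ on instances with two features and $d$ scenarios.
\end{lemma}
\begin{proof}
Take the layout without its entrant and her home. Add two one-seat colleges $a,b$ and three students $t,s_a,s_b$.
\begin{itemize}
\item Student $t$ has top priority at $a$ and $b$. Her preference is $a\succ b\succ e_1\succ\cdots$ or $b\succ a\succ e_1\succ\cdots$, each with probability $1/2$.
\item Student $s_a$ certainly has $a\succ e_1\succ\cdots$, and $s_b$ certainly has $b\succ e_1\succ\cdots$. In the priority order of each home, both are inserted at the position of $z^*$.
\end{itemize}
To reach the sizes $n$ and $m$, add students who certainly rank $e_1$ first and colleges that everyone ranks below some spare college. Unspecified priorities are arbitrary. Call this instance $\mathcal I$. We may assume that the outputs considered below have positive $\ProS$, since otherwise the ratio is zero. In any such matching $\pi$, student $t$ is at $a$ or $b$, and $p_t(\pi)=1/2$.

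By the symmetry of the construction, assume that the algorithm assigns $t$ to $a$ in $\mathcal I$. Obtain $\mathcal I'$ by giving $s_a$ the type of the entrant, with home $a$. By Lemma~\ref{lem:features}, both instances are in the stated class. Student $s_a$ does not get $a$ in $\mathcal I'$, or else this report would certainly help her in $\mathcal I$. By Lemma~\ref{lem:pros}, the output for $\mathcal I'$ has $\ProS\le\frac12d^{-r}$.

Now consider the matching of $\mathcal I'$ that sends $t$ to $b$, every member to her home, and everyone else to $e_1$. Only $t$ can block it, so its $\ProS$ is $1/2$.
\end{proof}

It remains to find layouts with $r$ close to $q$. This takes some care, because a placement may select scenarios so as to reach a spare college as early as possible. For $d=2$ there is an explicit solution.

\begin{theorem}\label{thm:two}
For $m\ge n\ge7$, no IC-C algorithm is $\alpha$-optimal with $\alpha>128\cdot2^{-n}$ on instances with two features and two scenarios.
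\end{theorem}
\begin{proof}
Let $q=n-4$ and $k=\lfloor(q-1)/2\rfloor$. By Lemma~\ref{lem:ic}, it suffices to give a $(q-3)$-cascading $2$-layout with $q$ homes and $q$ residents.

Arrange one-seat homes $h_1,\dots,h_q$ on a cycle, with indices modulo $q$. Let $A_v=(h_v,\dots,h_{v+k-1})$ be the arc that \emph{starts} at $v$. The resident of $h_i$ has the lists $A_{i+1}$ and $A_{i+k+1}$. These are disjoint and avoid $h_i$. The entrant has the same lists as the resident of $h_q$. A home $h$ ranks the members who list it above all others, including its own resident. Among those who list it, a later position of $h$ in the list gives a higher priority. Remaining ties are broken arbitrarily.

Consider a placement with $z^*$ away. Let $y$ be a member at a spare college, and let $A_v$ be her selected list. By $(\ast)$, every home of $A_v$ is held by an away member who lists it at least as late as $y$ does. If all $q$ homes are held by away members, we are done. Otherwise let $\ell\ge1$ be the least integer such that $h_{v-\ell}$ is not held by an away member. The homes $h_{v-\ell+1},\dots,h_{v+k-1}$ are distinct. Their holders, together with $y$, form a set $Y$ of $k+\ell$ away members.

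We claim that the selected list of each member of $Y$ starts in $\{v-\ell+1,\dots,v\}$. This is clear for $y$. For a holder, walk backwards along her list from the college she holds. The walk does not reach $h_{v-\ell}$, because that home is empty or held by its resident, which would violate $(\ast)$. If she holds a home of $A_v$, the walk does reach $h_v$, because she lists that home at least as late as $y$ does. This proves the claim.

Each arc is a list of only two residents. Allowing for the entrant, we get $k+\ell\le2\ell+1$. Hence $\ell\ge k-1$ and $|Y|\ge2k-1\ge q-3$.
\end{proof}

For larger $d$ we replace the arcs by random lists. We also allow larger capacities, so that the result covers markets with few colleges.

\begin{lemma}\label{lem:layout}
Let $d,K\ge2$ and $q$ be integers with $100d\log^2K\le K\le q$. There is a $d$-layout with $K$ homes and $q$ residents that is $r$-cascading for
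\[ r=q\left(1-\frac{60d\log d}K\right). \]
For fixed $d$ and $K$, it can be built in time polynomial in $q$.
\end{lemma}
\begin{proof}
Let $H=\{h_1,\dots,h_K\}$, $x=\lfloor q/K\rfloor$ and $L=\lceil\log K\rceil$. Give each home $x$ or $x+1$ residents. The residents of $h_i$ form \emph{group} $i$, and the entrant forms group $0$. Every group has at most $2x$ members.

\smallskip\noindent\textbf{Labels.} For each group $i$ and each $c\in H$ other than its own home, give the pair $(i,c)$ an independent random label $(j,\ell)$. The scenario $j$ is uniform on $\{1,\dots,d\}$. Independently, the \emph{level} $\ell$ is $0$ with probability $1/2$, and is each of $1,\dots,L$ with probability $1/(2L)$. For a set $I$ of groups and a map $\sigma:I\to\{1,\dots,d\}$, let
\[ \Gamma_\ell(I,\sigma)=\{c\in H:(i,c)\text{ has label }(\sigma(i),\ell)\text{ for some }i\in I\}. \]
We show that some labeling has the following two properties for all $I$ and $\sigma$.
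\begin{enumerate}
\item[(a)] If $1\le|I|\le K/8$ and $1\le\ell\le L$, then $|\Gamma_\ell(I,\sigma)|\ge4|I|$.
\item[(b)] If $|I|\ge K/8$, then $|H\setminus\Gamma_0(I,\sigma)|\le30d\log d$.
\end{enumerate}
Note that for any $X\subseteq H$, at least $|I|(|X|-1)$ pairs in $I\times X$ carry a label.

If (a) fails with $|I|=k$, then $\Gamma_\ell(I,\sigma)$ avoids a set $X$ of size $K-4k\ge K/2$. There are at most $L((K+1)d)^kK^{4k}\le K^{7k}$ choices of $(\ell,I,\sigma,X)$. The hypothesis gives $K\ge200$, so $K/2-1\ge0.49K$ and $L\le1.2\log K$. For each choice, the probability of avoiding $X$ is therefore at most
\[ \exp\left(-\frac{k(K/2-1)}{2dL}\right)\le\exp(-20k\log K)\le K^{-20k}. \]
So (a) fails with probability at most $\sum_{k\ge1}K^{-13k}<1/2$.

It suffices to check (b) for $|I|=k=\lceil K/8\rceil$. If it fails, then $\Gamma_0(I,\sigma)$ avoids a set $X$ with $|X|-1\ge29d\log d$. There are at most $2^{K+1}d^k2^K\le d^{18k}$ choices of $(I,\sigma,X)$. For each, the probability of avoiding $X$ is at most $\exp(-14.5k\log d)\le d^{-20k}$. So (b) fails with probability at most $1/4$.

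Fix a labeling that satisfies (a) and (b). It depends only on $d$ and $K$, which gives the claim about running time.

\smallskip\noindent\textbf{The layout.} For a member $z$ of group $i$, the list $\Lambda_j(z)$ contains the homes $c$ for which $(i,c)$ has a label $(j,\cdot)$, in order of \emph{increasing} level. A home $c$ ranks the members of the other groups $i$ in order of \emph{decreasing} level of $(i,c)$, and ranks its own residents last. Ties are broken arbitrarily.

\smallskip\noindent\textbf{The cascade.} Consider a placement with $z^*$ away. The \emph{depth} of a member of group $i$ is $-1$ if she is at home, $L+1$ if she is at a spare college, and the level of $(i,c)$ if she is away at $c\in H$. Let $I_\ell$ be the set of groups that contain a member of depth at least $\ell$. Some member is at a spare college, so
\[ I_1\supseteq I_2\supseteq\dots\supseteq I_{L+1}\ne\emptyset. \]

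Fix $0\le\ell\le L$. From each group $i\in I_{\ell+1}$ pick a member of depth at least $\ell+1$, and let $\sigma_\ell(i)$ be her scenario. She prefers every level-$\ell$ college on her selected list to her assignment. By $(\ast)$ and the choice of priorities,
\begin{equation}\label{eq:fill}
\text{every college in $\Gamma_\ell(I_{\ell+1},\sigma_\ell)$ is filled with members of depth at least $\ell$.}
\end{equation}
A home has at least $x$ seats and a group has at most $2x$ members. Hence $|I_\ell|\ge|\Gamma_\ell(I_{\ell+1},\sigma_\ell)|/2$.

Suppose $|I_1|\le K/8$. Then (a) gives $|I_\ell|\ge2|I_{\ell+1}|$ for $1\le\ell\le L$, so $|I_1|\ge2^L\ge K$, a contradiction. Thus (b) applies to $I_1$. By~\eqref{eq:fill} with $\ell=0$, all but at most $30d\log d$ homes are filled with away members. These homes have at least $q-60xd\log d\ge r$ seats.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\nu=\min\{n,m\}\ge2$ and $2\le d\le\nu/(200\log^2\nu)$. On instances with two features and $d$ scenarios, no IC-C algorithm is $\alpha$-optimal with
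\[ \alpha>d^{-(1-\delta)n},\qquad\text{where }\delta=\frac{122d\log d}\nu. \]
For $m\ge n$, this bound equals $2^{122d\log^2d}\cdot d^{-n}$.
\end{theorem}
\begin{proof}
The hypothesis implies $\nu\ge400$. Put $K=\lceil\nu/2\rceil$ and $q=n-3$. Then $100d\log^2K\le K\le q$ and $K+d+2\le m$. Lemma~\ref{lem:layout} gives an $r$-cascading layout with
\[ r\ge n-3-120\,\frac n\nu\,d\log d\ge(1-\delta)n, \]
where the last step uses $(n/\nu)\,d\log d\ge2$. Now apply Lemma~\ref{lem:ic}.
\end{proof}

Together with Proposition~\ref{prop:herf}, this shows that for fixed $d\ge2$ and $m\ge n$ the best IC-C ratio is $\Theta(d^{-n})$. Letting $d$ grow gives a bound for the unrestricted model.

\begin{corollary}\label{cor:all}
Let $\nu=\min\{n,m\}\ge2$. On instances with two features, no IC-C algorithm is $\alpha$-optimal with $\alpha>(800\log^2\nu/\nu)^n$. In particular, for $m\le n$ the best IC-C ratio is $m^{-(1-o(1))n}$ as $m\to\infty$.
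\end{corollary}
\begin{proof}
If $\nu<400\log^2\nu$, the bound exceeds one. Otherwise let $d=\lfloor\nu/(200\log^2\nu)\rfloor$. Then $d\ge2$, $d\ge\nu/(400\log^2\nu)$ and $\delta\log d\le1$, so the bound of Theorem~\ref{thm:main} is at most $(2/d)^n$. For $m\le n$, Proposition~\ref{prop:herf} supplies the guarantee $m^{-n}$.
\end{proof}

A computational obstacle can displace the entrant just as an incentive constraint can. So the base $d$ is also the best possible in polynomial time. Here each $\mu_s$ is given as an explicit list of at most $d$ weight vectors with their probabilities, in which case HERF runs in polynomial time.

\begin{theorem}\label{thm:np}
Fix $d\ge2$ and $0<\epsilon<1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm, IC-C or not, is $d^{-(1-\epsilon)n}$-optimal on all instances with two features, $d$ scenarios and $m\le n$.
\end{theorem}
\begin{proof}
We reduce from stable marriage with ties and incomplete lists. Given $g$ men, $g$ women and an integer $\kappa\le g$, it is NP-complete to decide whether some weakly stable matching has size at least $\kappa$. This holds even if the women's lists are strict and each man's list has at most one tie, of length two~\citep{manlove}. Acceptability is mutual.

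Fix a constant $K\ge2$ with $100d\log^2K\le K$ and $60d\log d/K\le\epsilon/2$. Take the layout of Lemma~\ref{lem:layout} with $q=\lceil(4g+3)/\epsilon\rceil+K+d$. It is $r$-cascading for $r=\lceil(1-\epsilon/2)q\rceil$. Let $a$ be the entrant's home, and extend the layout as follows.
\begin{itemize}
\item Each woman becomes a one-seat college, which ranks the men on her list first and in her order.
\item Add one-seat colleges $o_1,\dots,o_{g-\kappa}$. These and $a$ rank the men by index, above all members.
\item Each man becomes a student with the preference
\[ \text{his list}\succ o_1\succ\dots\succ o_{g-\kappa}\succ a\succ e_1\succ\cdots. \]
His tie, if any, is broken each way with probability $1/2$.
\end{itemize}
We have $n=g+q+1$ and $m\le2g+1+K+d\le n$. The utilities from Lemma~\ref{lem:features} have polynomial size.

Suppose some weakly stable matching has size at least $\kappa$. Extend it by sending the unmatched men to $o_1,o_2,\dots$ in index order, and every member to her home. No member blocks. Each man has a scenario in which he does not block: if his partner is in his tie, break it in her favor. So the optimal $\ProS$ is at least $2^{-g}$.

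Suppose there is no such matching, and let $\ProS(\pi)>0$. A woman's college can then hold only a man who lists her. The resulting marriage is weakly stable, since a blocking pair would block $\pi$ with probability one. Hence more than $g-\kappa$ men are unmarried, and one of them has no college $o_i$. He either holds $a$ or certainly prefers it to his assignment. In both cases $z^*$ is away, and Lemma~\ref{lem:pros} gives $\ProS(\pi)\le d^{-r}$.

Since $\epsilon q/2>2g+1$, we have $r>(1-\epsilon)n+g$, and so $d^{-(1-\epsilon)n}2^{-g}>d^{-r}$. The output of a $d^{-(1-\epsilon)n}$-optimal algorithm thus has $\ProS>d^{-r}$ exactly in the first case. This can be tested in polynomial time by the product formula.
\end{proof}

\section{Methods}\label{sec:methods}
In a cascading layout, a displaced student has little choice but to displace someone else, because her likely favorites are full. At most $n$ colleges can be full, however. A student whose uncertainty is spread over many more than $n$ colleges can therefore take a free seat instead. HERF does not use this opportunity. In this section and the next, let $D=\min\{d,m\}$ and assume $D\ge2n$.

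\begin{example}\label{ex:herf}
Let $n\ge2$ and $k=D-n+1$. Take spare colleges $e_1,\dots,e_k$ and one-seat colleges $h_2,\dots,h_n$, where $h_i$ ranks $s_{i-1}$ first. Student $s_1$ ranks $h_2$ first with probability $2/3$ and $e_1$ first otherwise. For $i\ge2$, student $s_i$ has $k$ scenarios of the form~\eqref{eq:pref}, with home $h_i$. Her first scenario has probability $2/(k+1)$, and each other scenario has probability $1/(k+1)$. All her lists are empty, except that $\Lambda_1(s_i)=(h_{i+1})$ for $i<n$. Any further colleges appear on no list.

HERF sends $s_i$ to $h_{i+1}$ for $i<n$ and sends $s_n$ to $e_1$. This matching has $\ProS=\frac23(\frac2{k+1})^{n-1}$. Sending $s_1$ to $e_1$ and everyone else home gives $\ProS=1/3$. So the ratio of HERF is at most $2(4/D)^{n-1}$.
\end{example}

Our method cuts such chains by stopping each student at her first low score. The bound $d$ is fixed in advance and is not read from the reports. If no bound is known, we use $D=m$.

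\begin{framed}
\noindent\textbf{Truncated HERF}

\noindent\rule{\textwidth}{0.5pt}

\noindent\textsc{Input:} an instance, and the parameter $D$ with $2n\le D\le m$.
\begin{enumerate}
\item Set $\theta=1/\sqrt{2nD}$. Cut each student's HERF list just before its first college with score below $\theta$, if there is one.
\item Run student-proposing DA on the truncated lists. Let $R_s$ be the set of colleges that rejected $s$. Call $s$ \emph{placed} if she is matched, and \emph{waiting} otherwise.
\item Take the waiting students in index order. Assign each such $s$ to a college $c$ that maximizes $p_s(c,M\setminus R_s)$ among the colleges that still have a free seat, with ties broken by index.
\end{enumerate}
\noindent\textsc{Output:} the resulting matching $\pi$.
\end{framed}

Step~3 is well defined, because $m>n$ and all colleges in $R_s$ are full. Like HERF, the method runs in polynomial time given the probabilities $p_s(c,B)$. Note that $n\theta\le1/2$.

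\section{Properties of the Method}\label{sec:prop}
\subsection{Probability of Stability}
Let $\beta_s=\max_{c\notin R_s}p_s(c,M\setminus R_s)$. We first bound each student's contribution.

\begin{lemma}\label{lem:each}
Every student satisfies $p_s(\pi)\ge p_s(\pi(s),M\setminus R_s)>0$. If $s$ is placed, then $p_s(\pi)\ge\beta_s\ge\theta$. If $s$ is waiting and has at most $d$ scenarios, then $\beta_s<\theta$ and $p_s(\pi)\ge1/(2D)$.
\end{lemma}
\begin{proof}
The colleges in $R_s$ are closed to $s$ after Step~2, and Step~3 does not change them. So $p_s(\pi)\ge p_s(\pi(s),M\setminus R_s)$. The set $R_s$ is a prefix of her HERF list, and $\beta_s$ is the score of the next college. If $s$ is placed, this college is $\pi(s)$ and its score is at least $\theta$.

If $s$ is waiting, her list was cut at this college, so $\beta_s<\theta$. At her turn in Step~3, at most $n$ colleges are full. The probability that one of them is a favorite in $M\setminus R_s$ is at most $n\theta\le1/2$. So with probability at least $1/2$, a college with a free seat is a favorite. Averaging over colleges gives $p_s(\pi(s),M\setminus R_s)\ge1/(2m)$. If she has at most $d$ scenarios, averaging over scenarios also gives the bound $1/(2d)$.
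\end{proof}

\begin{theorem}\label{thm:therf}
If $D=\min\{d,m\}\ge2n$, then Truncated HERF is $(2nD)^{-n/2}$-optimal on instances with $d$ scenarios and any number of features.
\end{theorem}
\begin{proof}
Let $\pi^*$ be an optimal matching. It matches every student, because some college is empty and $\ProS(\pi^*)>0$. Call $s$ \emph{refused} if $\pi^*(s)\in R_s$. We claim that
\begin{equation}\label{eq:opt}
p_s(\pi^*)\le n\beta_s\qquad\text{if $s$ is not refused.}
\end{equation}
Let $T$ consist of $\pi^*(s)$ and the colleges closed to $s$ in $\pi^*$. Each of these holds a student in $\pi^*$, so $|T|\le n$. If $s$ does not block $\pi^*$, she weakly prefers $\pi^*(s)$ to every college outside $T$. Since $\pi^*(s)\notin R_s$, some college of $T\setminus R_s$ is then a favorite in $M\setminus R_s$. A union bound gives~\eqref{eq:opt}.

Lemma~\ref{lem:each}, inequality~\eqref{eq:opt} and $p_s(\pi^*)\le1$ give the following lower bounds on $p_s(\pi)/p_s(\pi^*)$.
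\begin{center}
\begin{tabular}{lcc}
\toprule
 & not refused & refused\\ \midrule
placed & $1/n=\theta\cdot(n\theta)^{-1}$ & $\theta$\\
waiting & $1/(2Dn\theta)=\theta$ & $1/(2D)=\theta\cdot n\theta$\\
\bottomrule
\end{tabular}
\end{center}
Let $A$ be the number of students who are placed and not refused, and $W$ the number who are waiting and refused. A college $c$ that rejected someone holds $x_c$ placed students in $\pi$, and at most $x_c$ students in $\pi^*$. Summing over these colleges shows that there are at least as many placed students as refused ones. Removing those who are both gives $A\ge W$. Since $n\theta\le1$,
\[ \frac{\ProS(\pi)}{\ProS(\pi^*)}\ge\theta^n(n\theta)^{W-A}\ge\theta^n=(2nD)^{-n/2}.\qedhere \]
\end{proof}

By Example~\ref{ex:herf}, this guarantee is at least $\frac2D\left(\frac D{32n}\right)^{n/2}$ times the worst-case ratio of HERF. The factor is superexponential in $n$ when $n$ and $D/n$ both tend to infinity.

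\subsection{Incentive Compatibility}
We use two classical facts about student-proposing DA with strict priorities and strict, possibly incomplete lists. It gives each student her best assignment over all stable matchings~\citep{gs}. Also, no student can obtain an assignment that is better according to her list by submitting another list~\citep{df,roth,rs}.

\begin{theorem}
For every fixed $D$ with $2n\le D\le m$, Truncated HERF is IC-C.
\end{theorem}
\begin{proof}
Fix a student $s$, and let $\pi$ and $R_s$ come from her truthful report. By Lemma~\ref{lem:each}, $\pi(s)$ is a favorite in $M\setminus R_s$ with positive probability. So any college $c$ that she certainly prefers to $\pi(s)$ lies in $R_s$. Her truthful truncated list ranks such a $c$ above her outcome in Step~2. The other students' lists do not depend on her report. By the second fact, no list that she could submit to DA gives her $c$.

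It remains to exclude that a misreport gives her $c$ in Step~3. In that case the matching from Step~2 leaves $s$ unmatched and has a free seat at $c$. Put $s$ in this seat. The result is stable for the lists in which $s$ names only $c$ and the others are unchanged, because filling a free seat creates no new blocking pair. By the first fact, DA gives $c$ to $s$ on these lists. This contradicts the previous paragraph.
\end{proof}

\section{Additional Issues}\label{sec:add}
\subsection{Dependence on the Number of Colleges}
With $D=m$, the guarantee of Theorem~\ref{thm:therf} still decays as a power of $m$ whose exponent is linear in $n$. This is unavoidable.

\begin{proposition}\label{prop:many}
For $m>n\ge3$, no IC-C algorithm is $\alpha$-optimal with $\alpha>(m/3)^{-\lfloor n/3\rfloor/2}$ on instances with two features. In particular, for $n\ge3$ no IC-C algorithm has a positive guarantee that depends on $n$ alone.
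\end{proposition}
\begin{proof}
Let $k=\lfloor n/3\rfloor$ and $d=m-2k\ge m/3$. Take spare colleges $e_1,\dots,e_d$ and $k$ copies of the agents $t,s_a,s_b,a,b$ from Lemma~\ref{lem:ic}. Any remaining students certainly rank $e_1$ first. In each copy, regard $a$ and $b$ as the homes of $s_a$ and $s_b$. Each of these two students is either \emph{settled}, with the certain preference used in that lemma, or \emph{unsettled}, with $d$ equally likely scenarios~\eqref{eq:pref} whose lists are all empty.

We may assume that the output has positive $\ProS$ for all these profiles. Then in each copy $t$ takes one of $a,b$. The other college goes to the student whose home it is, since no one else can be assigned there and she would block if it were empty. So exactly one of $s_a,s_b$ is away. Both types certainly rank the home first, so by IC-C a student's own type does not affect whether she is away. Hence the identity of the away student does not depend on either type in her copy, although it may depend on the other copies.

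In each copy independently, make a uniformly random one of $s_a,s_b$ unsettled and the other settled. Conditioned on the other copies, the away student is unsettled with probability $1/2$. So for some profile at least $k/2$ unsettled students are away, and the output has $\ProS\le2^{-k}d^{-k/2}$. Displacing the settled student to $e_1$ in every copy gives $\ProS=2^{-k}$.
\end{proof}

\subsection{A Sharper Bound for More Features}
For $m=n$, more features allow us to replace the factor $800\log^2n$ in Corollary~\ref{cor:all} by $e+o(1)$.

\begin{proposition}\label{prop:features}
For $m=n\ge5$ and $|F|=n-3$, no IC-C algorithm is $\alpha$-optimal with $\alpha>1/(n-4)!$.
\end{proposition}
\begin{proof}
Take $q=n-3$ one-seat homes $h_1,\dots,h_q$ with their residents, an entrant, and one spare college $e_1$. For a member, every feature gives utility $1$ to her own home, $1/4$ to $e_1$, and $0$ to the other colleges outside $H$. On the remaining homes, feature $i$ gives $1/2$ to $h_i$ and $1/3$ to the rest. Her weights are uniform on the simplex. She therefore ranks her own home first, then the other homes in a uniformly random order, and then $e_1$. All homes use a common priority order, except that each moves its own resident to the bottom.

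Let $\pi$ have positive $\ProS$, with the entrant away and no non-member in $H$. Some member $y$ is at $e_1$, and every home in $H$ must be closed to her. As residents have the lowest priority at home, all $q$ homes are held by away members. Consider the holder $z$ who is $i$-th from the bottom among them in the common order. The homes held by the $i-1$ lower holders are not closed to her, except possibly her own home. So $p_z(\pi)\le1/\max\{1,i-1\}$, and the product over all members is at most $1/(q-1)!$. Now repeat the proof of Lemma~\ref{lem:ic}, using this bound in place of Lemma~\ref{lem:pros}. The instance has $q+3=n$ students and as many colleges.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conc}
Among deterministic IC-C algorithms, HERF is optimal up to a constant factor when the number of scenarios is fixed and $m\ge n$. Without a bound on the scenarios, its exponent is asymptotically optimal when $m\le n$ and $m\to\infty$, while truncation does much better when $m$ is far larger than $n$.

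Two gaps remain. For $m=n$ and arbitrary features, the best ratio lies between $n^{-n}$ and $1/(n-4)!$, and we do not know whether $1/n!$ is achievable. For fixed $n\ge3$ and $m\to\infty$, the exponent of $1/m$ lies between $\lfloor n/3\rfloor/2$ and $n/2$, so we have not shown that Truncated HERF is optimal.

Our impossibility results concern deterministic algorithms and use designed priorities. It would be useful to know which priority structures found in practice admit cascades like those of Section~\ref{sec:imp}.

\end{document}
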